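# Uniform rates for the split common null point problem in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the bounded linear operators $T$ between reflexive Banach spaces for which the split common null point problem can be solved at a uniform rate. The methods considered are deterministic, know $T$, and evaluate resolvents with kernels of their choice. The rate refers to the residual, over all problems with a solution in the unit ball. We prove that such a rate exists if and only if $T$ does not have arbitrarily deep alternating trees with a fixed positive gap. Equivalently, $\langle Tx,y\rangle$ is a uniform limit of differences of bounded convex functions on the product of the unit balls. For the identity operator, the resulting class of spaces lies strictly between the superreflexive spaces and the reflexive spaces of nontrivial type.

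2020 MSC: *47H05; 47J25; 46B07; 90C60.*

Keywords: *split common null point problem; convergence rate; resolvent; superreflexive space; delta-convex function.*

## 1. Introduction

Let $E$ and $F$ be real Banach spaces and let $T:E\to F$ be bounded and linear. Given closed convex sets $C\subset E$ and $D\subset F$, the split feasibility problem asks for a point of $C\cap T^{-1}D$. In Hilbert spaces it can be solved by Byrne's CQ algorithm [4]. In 2012, Byrne et al. [5] replaced the sets by maximal monotone operators $A$ and $B$ and asked for
$$x^*\in A^{-1}0\cap T^{-1}(B^{-1}0). \tag{1.1}$$
This is the split common null point problem. Taking normal cones for $A$ and $B$ gives back the feasibility problem.

In 2016, Alofi et al. [1] solved (1.1) by a Halpern iteration when $E$ is a Hilbert space and $F$ is uniformly convex and smooth. In 2017, Suantai et al. obtained the following viscosity version. Here $J_F$ is the duality mapping, $J_\lambda$ is the resolvent of $A$, and $Q_\mu$ is the metric resolvent of $B$.

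**Theorem 1.1** ([23]). *Let $E$ be a Hilbert space, $F$ uniformly convex and smooth, $T\neq0$, and $f$ a contraction on $E$. Suppose that (1.1) has a solution, and let*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nJ_{\lambda_n}\big(I-\lambda_nT^*J_F(I-Q_{\mu_n})T\big)x_n, \tag{1.2}$$
*where the three weights are positive with sum one. Assume that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf\mu_n>0$, and that $\gamma_n$ and $\lambda_n\|T\|^2/2$ stay in a compact subset of $(0,1)$. Then $\{x_n\}$ converges strongly to a solution.*

There are also convergence theorems for two Banach spaces, under uniform convexity assumptions [15, 24]. Rates for splitting methods are known in Hilbert spaces [7] and under power type conditions on the norms [10]. These results give sufficient conditions for particular schemes. The underlying question is which geometry the problem itself requires: *when can a prescribed residual be reached with a number of resolvent evaluations that does not depend on $A$ and $B$?*

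The natural guess is superreflexivity, that is, the existence of an equivalent uniformly convex norm. Uniform convexity governs online convex optimization [22], and it is the usual assumption for (1.1). We show that this guess is false, and we find the correct condition.

An *alternating tree* consists of vectors $x_u$ and $y_u$ in the unit balls of $E$ and $F^*$, indexed by binary words. The number $\langle Tx_u,y_v\rangle$ must be high or low according to the parity of the length of the common prefix of $u$ and $v$. Let $\theta(T)$ be the supremum of the gaps between high and low that occur at every depth. Let $e_N(T)$ be the least worst-case residual of a deterministic method that knows $T$ and evaluates $N$ resolvents, when there is a solution in the unit ball. For reflexive $E,F$ and $\|T\|\le1$, we prove that
$$\theta(T)\le\lim_{N\to\infty}e_N(T)\le2\theta(T).$$
We then exhibit a reflexive space with no equivalent uniformly convex norm in which $e_N(I)$ decays polynomially. We also exhibit a reflexive space of nontrivial type in which $e_N(I)\ge1/16$ for all $N$.

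The resolvents may have arbitrary kernels, in the spirit of [3]. The lower bound therefore covers metric, generalized and Bregman resolvents. The kernels in the upper bound are maximal monotone, but they come from Zorn's lemma. Our results count evaluations and do not bound the cost of one evaluation.

The proof passes through differences of convex functions. Cepedello Boiso [6] showed that *all* Lipschitz functions can be approximated by such differences, uniformly on bounded sets, exactly in superreflexive spaces. Raja [19] related the approximation of a single function to dentability. Kalton, Konyagin and Veselý [11] related *exact* representations of quadratic forms to the UMD property. What matters for (1.1) is the approximation of the single form $\langle Tx,y\rangle$.

We borrow resisting oracles from [16], the use of martingale potentials in algorithms from [8], and alternating differences from Hausdorff's construction (see [13]). The spaces in Section 4 are those of Pisier and Xu [18] and their vector-valued versions.

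## 2. Preliminaries and lemmas

We write $\mathbb B_X$ for the closed unit ball of a Banach space $X$ and $J$ for its duality mapping, which may be set-valued. We put $[M]=\{1,\dots,M\}$. The oscillation $\operatorname{osc}f$ of a function is $\sup f-\inf f$.

**Lemma 2.1** ([20, 21]). *Let $X$ be reflexive and let $A,K:X\to2^{X^*}$ be maximal monotone. Then $A+\delta J$ is maximal monotone and surjective for every $\delta>0$. If $\operatorname{dom}K=X$, then $A+K$ is maximal monotone.*

By [14], every minimal convex function above the duality product on a reflexive space is the Fitzpatrick function of a maximal monotone operator. Together with Zorn's lemma, this gives the following statement.

**Lemma 2.2** ([14]). *Let $X$ be reflexive and let $g:X\times X^*\to(-\infty,\infty]$ be convex, with $g(\xi,\eta)\ge\langle\xi,\eta\rangle$ everywhere. Then there is a maximal monotone $K_0$ such that*
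$$\langle z,\eta\rangle+\langle\xi-z,p\rangle\le g(\xi,\eta)\qquad\text{for all }p\in K_0z\text{ and all }(\xi,\eta).$$

The *residual* of a maximal monotone operator $A$ at $x$ is
$$r_A(x)=\inf\{\|x-x'\|+\|a\|:a\in Ax'\}.$$
It is a 1-Lipschitz function that vanishes exactly on $A^{-1}0$. For a normal cone $A=N_C$, it equals $\operatorname{dist}(x,C)$.

From now on, $E$ and $F$ are reflexive and $\|T\|\le1$.

**Definition 2.3.** A *kernel* on $X$ is a mapping $K:X\to2^{X^*}$ such that, for every maximal monotone $A$ on $X$, there is a pair $(z,p)$ with
$$p\in Kz,\qquad -p\in Az. \tag{2.1}$$
An *$N$-step method* is a deterministic rule, which may depend on $T$. At each step it uses the earlier replies to select one of $A,B$ and a kernel on the corresponding space. It then receives a pair satisfying (2.1) for that operator. After $N$ steps it returns a point $x\in E$. We put
$$e_N(T)=\inf_{\text{methods}}\ \sup\ \big(r_A(x)+r_B(Tx)\big).$$
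The supremum is over all maximal monotone $A,B$ for which (1.1) has a solution in $\mathbb B_E$, and over all valid replies.

The kernel $\mu^{-1}J(\cdot-x)$ gives the metric resolvent, and $\mu^{-1}(J-Jx)$ gives the generalized resolvent. Thus (1.2) takes two steps per iteration. Operations that do not involve $A$ or $B$, such as the auxiliary projections in hybrid methods, are free. The sequence $e_N(T)$ is nonincreasing, and we say that $T$ *admits a uniform rate* if it tends to zero.

Put $Z=\mathbb B_E\times\mathbb B_{F^*}$. For $z=(x,y)$ and $z'=(x',y')$ in $Z$, let
$$[z,z']=\langle Tx,y'\rangle,\qquad k(z,z')=\tfrac12\big([z,z']+[z',z]\big),\qquad q(z)=[z,z].$$
These functions take values in $[-1,1]$. Define
$$d(T)=\inf\Big\{\sup_Z|q-(\varphi-\psi)|:\ \varphi,\psi\text{ bounded and convex on }Z\Big\}.$$
For a bounded function $f$ on $Z$, its least concave majorant $\operatorname{cav}f(z)$ is the supremum of $\mathbb Ef(z')$ over finitely valued random points $z'\in Z$ with mean $z$.

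For words $u\neq v$, let $|u\wedge v|$ be the length of their longest common prefix.

**Definition 2.4.** An *alternating tree* of depth $n$ and gap $\theta\ge0$ is a family $(z_u)_{u\in\{0,1\}^n}$ in $Z$ such that, for some $c\in\mathbb R$ and all $u\ne v$,
$$[z_u,z_v]\le c\ \text{ if }|u\wedge v|\text{ is even},\qquad [z_u,z_v]\ge c+\theta\ \text{ if }|u\wedge v|\text{ is odd}. \tag{2.2}$$
We let $\theta(T)$ be the supremum of the gaps that occur at every depth.

If a gap occurs at every depth, then there are also families indexed by $[M]^n$ that satisfy (2.2), for all $M$ and $n$. Indeed, code each letter by a fixed number of bits separated by zeros. The blocks have odd length, so the parity of $|u\wedge v|$ is preserved.

**Lemma 2.5.** *Let $X$ and $g$ be as in Lemma 2.2, and let $0<\delta\le1$. There is a maximal monotone kernel $K$ such that, for $p\in Kz$ and $\|\xi\|,\|\eta\|\le1$,*
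$$\langle z,\eta\rangle+\langle\xi-z,p\rangle\le g(\xi,\eta)+2\delta-\delta\max\{\|z\|,\|p\|\}.$$

*Proof.* Take $K_0$ from Lemma 2.2 and let $J_*$ be the duality mapping of $X^*$. By Lemma 2.1, $K_1=(K_0^{-1}+\delta J_*)^{-1}$ is maximal monotone with domain $X$. By the same lemma, $K=K_1+\delta J$ is a maximal monotone kernel.

If $p\in Kz$, then $p=p'+\delta j$ and $z=z'+\delta j'$, where $p'\in K_0z'$, $j\in Jz$ and $j'\in J_*p'$. Hence
$$\langle z,p\rangle=\langle z',p'\rangle+\delta\|p'\|^2+\delta\|z\|^2.$$
The left side of the assertion is therefore at most
$$g(\xi,\eta)+\delta\big(\|p'\|-\|p'\|^2+\|z\|-\|z\|^2\big).$$
Now use $s-s^2\le1-s$ and $\|p\|\le\|p'\|+\|z\|$. □

An *$M$-ary subtree* of $[M']^n$ is a nonempty set of words in which every proper prefix that occurs is continued by exactly $M$ letters.

**Lemma 2.6.**

(i) *If finitely many numbers in $[-3,3]$ have mean $s$, and $0<\delta\le1$, then a proportion at least $\delta/7$ of them are at least $s-\delta$.*

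(ii) *If $\rho>0$ and $M'\ge nM/\rho$, then every subset of $[M']^n$ of density at least $\rho$ contains an $M$-ary subtree.*

*Proof.* The proportion $\pi$ in (i) satisfies $s\le3\pi+(1-\pi)(s-\delta)$, so $\delta\le7\pi$.

For (ii), suppose that a set contains no $M$-ary subtree. Then at most $M-1$ first letters have sets of tails that contain one. By induction on $n$, the density of the set is at most $n(M-1)/M'$. □

## 3. Main results

**Theorem 3.1.** *Let $E$ and $F$ be reflexive Banach spaces and let $T:E\to F$ be linear with $\|T\|\le1$. Then*
$$\theta(T)\le\lim_{N\to\infty}e_N(T)\le2d(T)\le2\theta(T). \tag{3.1}$$
*In particular, $T$ admits a uniform rate if and only if $\theta(T)=0$, and if and only if $d(T)=0$.*

We begin with the middle inequality.

**Proposition 3.2.** *Let $\varphi,\psi$ be bounded convex functions on $Z$ with $|q-(\varphi-\psi)|\le\varepsilon$. Then*
$$e_{2n}(T)\le2\varepsilon+\frac{\operatorname{osc}\psi}{n}.$$

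*Proof.* Fix $0<\delta\le1$ and $\lambda>0$. For odd $t$, put $\varphi_t=\varphi$ and $\Pi_t(x,y)=(x,T^*y)$. For even $t$, put $\varphi_t=\psi$ and $\Pi_t(x,y)=(Tx,-y)$. The duality product at $\Pi_t(x,y)$ is $(-1)^{t+1}q(x,y)$.

The method maintains affine functions $L_t$ on $Z$, starting from $L_0=0$. Write $m_t=\sup_Z(L_t-\varphi_t)$. At step $t$, the convex function
$$g_t=\varphi_t-L_{t-1}+m_{t-1}+\varepsilon$$
satisfies $g_t\ge\varphi_t-\varphi_{t-1}+\varepsilon\ge(-1)^{t+1}q$. Consequently,
$$g(\xi,\eta)=\inf\{g_t(x,y):(x,y)\in Z,\ \Pi_t(x,y)=(\xi,\eta)\}$$
is convex and lies above the duality product. Let $K_t$ be the kernel given by Lemma 2.5.

Query $A$ if $t$ is odd and $B$ if $t$ is even, with the kernel $\lambda^{-1}K_t$. Write the reply as $(w_t,p_t/\lambda)$, and set
$$L_t(x,y)=L_{t-1}(x,y)+\langle w_t,\eta\rangle+\langle\xi-w_t,p_t\rangle,\qquad(\xi,\eta)=\Pi_t(x,y). \tag{3.2}$$
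With $R_t=\max\{\|w_t\|,\|p_t\|\}$, Lemma 2.5 gives
$$m_t\le m_{t-1}+\varepsilon+2\delta-\delta R_t. \tag{3.3}$$

After $2n$ steps, let $\bar x$ and $\bar w$ be the averages of $w_t$ over odd and even $t$, respectively. The method returns $\bar x$.

Let $x^*\in\mathbb B_E$ solve (1.1). At $x=x^*$, the last term of (3.2) is nonnegative by monotonicity. Thus $L_{2n}(x^*,y)\ge n\langle T\bar x-\bar w,y\rangle$. Summing (3.3) and using $m_0=-\inf\psi$, we obtain
$$n\|T\bar x-\bar w\|+\delta\sum_tR_t\le\operatorname{osc}\psi+2n(\varepsilon+2\delta). \tag{3.4}$$
In particular, $R_t\le R$ for a number $R$ that does not depend on $A$, $B$ or $\lambda$.

By Lemma 2.1, there are $x'$ and $a'\in Ax'\cap J(\bar x-x')$. Put $s=\|\bar x-x'\|=\|a'\|$. Averaging the inequalities $\langle w_t-x',-p_t/\lambda-a'\rangle\ge0$ over odd $t$ gives
$$s^2\le(R/\lambda)(2R+s).$$
Hence $r_A(\bar x)\le2s\le\delta$ when $\lambda$ is large in terms of $R$ and $\delta$. In the same way, $r_B(\bar w)\le\delta$. Since $r_B$ is 1-Lipschitz, (3.4) gives
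$$r_A(\bar x)+r_B(T\bar x)\le2\varepsilon+n^{-1}\operatorname{osc}\psi+6\delta.$$
Let $\delta\to0$. □

**Proposition 3.3.** *For every $N$, we have $e_N(T)\ge\theta(T)$.*

*Proof.* Fix an $N$-step method, a gap $\theta$ that occurs at every depth, and $0<\delta\le1$. Put $n=2N+2$. Choose integers with $M_{n-1}\ge2/\delta$ and $M_j\ge7nM_{j+1}/\delta$ for $0\le j<n-1$. Take $z_u=(x_u,y_u)$, $u\in[M_0]^n$, satisfying (2.2). Both parities occur, so $-1\le c\le c+\theta\le1$.

We construct sets $[M_0]^n=\mathcal T_0\supset\mathcal T_1\supset\cdots$ while the method runs. The words of $\mathcal T_j$ share a prefix of length $j$, and their tails form an $M_j$-ary subtree. Let $\bar y_j$ be the average of $y_v$ over $\mathcal T_j$.

Given $w\in F$ with $\|w\|\le3$, we can choose $\mathcal T_{j+1}$ so that
$$\langle w,y_v\rangle\ge\langle w,\bar y_j\rangle-\delta\qquad(v\in\mathcal T_{j+1}). \tag{3.5}$$
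Indeed, by Lemma 2.6(i), the words with this property have density at least $\delta/7$ below some next letter, and Lemma 2.6(ii) applies there. We call this operation *descending with $w$*.

Define the decreasing closed convex sets
$$C_j=\{x\in\mathbb B_E:\langle Tx,\bar y_i\rangle\ge c+\theta-(i+1)\delta\text{ for odd }i\le j\},$$
$$D_j=\{w\in\mathbb B_F:\langle w,\bar y_i\rangle\le c+(i+1)\delta\text{ for even }i\le j\}.$$
If $u\in\mathcal T_i$, then $|u\wedge v|=i$ for all but a proportion $1/M_i\le\delta/2$ of the words $v\in\mathcal T_i$. It follows that
$$x_u\in C_j,\qquad Tx_u\in D_j\qquad(u\in\mathcal T_j). \tag{3.6}$$

When the method queries $A$, first descend with $0$ if necessary, so that the current level $j$ is odd. Give a reply $(w,p)$ that is valid for $N_{C_j}$, and then descend with $Tw$. When it queries $B$, make $j$ even in the same way. Give a reply $(w,p)$ that is valid for $N_{D_j}$, and then descend with $-w$.

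By (3.5), the point $w$ belongs to all later sets of the same kind. Normal cones grow when a set shrinks, so every reply remains valid.

After $N$ queries the level is some $j\le2N$, and the method returns $x$. If $\|Tx\|>3$, we stop, and then $\operatorname{dist}(Tx,D_j)\ge2\ge\theta$. Otherwise we descend once more, with $Tx$ if $j$ is odd and with $-Tx$ if $j$ is even. Let $o$ and $e$ be the odd and even members of $\{j,j+1\}$. Then $\langle Tx,\bar y_e\rangle\ge\langle Tx,\bar y_o\rangle-\delta$. The constraints with indices $o$ and $e$ yield
$$\operatorname{dist}(x,C_{j+1})+\operatorname{dist}(Tx,D_{j+1})\ge\theta-(4N+4)\delta.$$

Let $A$ and $B$ be the normal cones of the final sets. All the replies are valid for them, and (3.6) provides a solution in $\mathbb B_E$. Since $\delta$ is arbitrary, the assertion follows. □

For the last inequality in (3.1), we must produce trees from the failure of approximation. Fix $a<b$ and put
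$$\Lambda_0=\{z\in Z:q(z)\le a\},\qquad\Lambda_1=\{z\in Z:q(z)\ge b\}.$$
A *test* is an affine function from $Z$ to $[-1,1]$. A *chain of length $m$* is a sequence $Z_0\supset\dots\supset Z_m$ of nonempty subsets of $Z$ with the following property: for every test $\ell$, every $j<m$, every $z\in Z_{j+1}$ and each $i\in\{0,1\}$,
$$\ell(z')\ge\ell(z)-1/m\quad\text{for some }z'\in Z_j\cap\Lambda_i.$$
A consecutive part of a chain is again a chain.

**Lemma 3.4.** *Suppose that there is no chain of length $m$. Then some difference $g$ of bounded convex functions satisfies $0\le g\le1$ on $Z$, $g=0$ on $\Lambda_0$, and $g=1$ on $\Lambda_1$.*

*Proof.* Define concave functions by
$$W_0=1,\qquad W_j'=\operatorname{cav}(1_{\Lambda_0}W_j),\qquad W_{j+1}=\operatorname{cav}(1_{\Lambda_1}W_j').$$
Then $W_j\ge W_j'\ge W_{j+1}\ge0$. The first inequality is an equality on $\Lambda_0$, and the second is an equality on $\Lambda_1$. Also, $W_{j+1}\le\operatorname{cav}(1_{\Lambda_i}W_j)$ for both values of $i$.

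Put $s=1/(2m)$ and $Z_j=\{W_j>1-s^{j+1}\}$. These sets decrease. A point $z\in Z_{j+1}$ is the mean of a finitely valued random point $z'$ with
$$\mathbb E(1_{\Lambda_i}W_j)(z')>1-s^{j+2}.$$
By Markov's inequality, $z'\in Z_j\cap\Lambda_i$ with probability greater than $1-s$. For any test $\ell$, some value of $z'$ in this set therefore satisfies $\ell(z')\ge\ell(z)-2s$.

Since there is no chain of length $m$, the set $Z_m$ is empty. Thus $W_m\le1-s^{m+1}$. The map taking $W_j$ to $W_{j+1}$ is order preserving and positively homogeneous, so $W_{rm}\le(1-s^{m+1})^r$ for all $r$. Hence $\sum W_j$ and $\sum W_j'$ are bounded concave functions, and $g=\sum_j(W_j-W_j')$ has the required properties. □

**Lemma 3.5.** *Suppose that there are chains of every length, and let $0<\sigma\le1$. For all $M$ and $n$, there is a family $(z_u)_{u\in[M]^n}$ in $Z$ such that, for $u\neq v$,*
$$k(z_u,z_v)\le a+\sigma\ \text{ if }|u\wedge v|\text{ is even},\qquad k(z_u,z_v)\ge b-\sigma\ \text{ if }|u\wedge v|\text{ is odd}. \tag{3.7}$$

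*Proof.* A *pattern* is a nonempty finite set whose unordered pairs are coloured $0$ or $1$. A *copy* of a pattern is a family in $Z$, indexed by it, with $k\le a+\sigma$ on pairs of colour $0$ and $k\ge b-\sigma$ on pairs of colour $1$.

Call a pattern $P$ *abundant* if for every $\delta>0$ there is an $m$ with the following property. For every chain of length $m$, every $z\in Z_m$ and every test $\ell$, the set $Z_0$ contains a copy of $P$ on which $\ell\ge\ell(z)-\delta$. Any larger $m$ then works as well. A single point is abundant.

**Step 1.** *If $P$ is abundant, we may also require that $r$ given tests have oscillation at most $\delta$ on the copy. The length $m$ then depends on $r$, but not on the tests.*

Assume $\delta\le1$. Let $\Phi:Z\to[-1,1]^r$ collect the $r$ tests, and put $\beta=\delta/(2r)$ and $h=\ell+\beta|\Phi|^2$, where $|\cdot|$ is the Euclidean norm. Let $\varepsilon>0$, and let $m_0$ be given by the abundance of $P$ with tolerance $\varepsilon/3$.

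The numbers $\sup_{Z_j}h$ decrease and lie in $[-1,2]$. In a chain of length $m_0\lceil3/\varepsilon\rceil$, we can therefore find $j$ and $z_0\in Z_{j+m_0}$ with $h(z_0)\ge\sup_{Z_j}h-2\varepsilon$.

The function $h-\beta|\Phi-\Phi(z_0)|^2$ is affine and has values in $[-3,3]$. Apply abundance to one third of this function and the chain $Z_j,\dots,Z_{j+m_0}$. We obtain a copy of $P$ in $Z_j$ whose points $w$ satisfy
$$h(w)-\beta|\Phi(w)-\Phi(z_0)|^2\ge\sup_{Z_j}h-3\varepsilon.$$
Hence $\beta|\Phi(w)-\Phi(z_0)|^2\le3\varepsilon$ and $\ell(w)\ge\ell(z)-3\varepsilon-\delta/2$. A sufficiently small $\varepsilon$, depending only on $\delta$ and $r$, proves the claim.

**Step 2.** *Let $P$ be abundant. Suppose that $Q'$ is abundant and that each of its subsets of density at least $\sigma/28$ contains the pattern $Q$. Then the disjoint union of $P$ and $Q$, with all pairs between them given one colour, is abundant.*

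We treat colour $1$. For colour $0$, use $-k$, $-a$ and $\Lambda_0$ in place of $k$, $b$ and $\Lambda_1$.

Let $0<\delta\le1$, $\beta=\delta/4$ and $\varepsilon=\delta\sigma/64$. Choose $m_0$ that works with tolerance $\varepsilon/2$, both for the abundance of $Q'$ and for Step 1 applied to $P$ with $r=|Q'|$.

Take a chain of length at least $(m_0+1)\lceil2/\varepsilon\rceil$ and a test $\ell$. For some $j$,
$$s:=\sup_{Z_j}\ell\le\sup_{Z_{j+m_0+1}}\ell+\varepsilon.$$
The chain property gives $z_0\in Z_{j+m_0}\cap\Lambda_1$ with $\ell(z_0)\ge s-3\varepsilon$. If $\chi$ is a test and $w\in Z_j$ satisfies $(\ell+\beta\chi)(w)\ge(\ell+\beta\chi)(z_0)-\varepsilon$, then
$$\chi(w)\ge\chi(z_0)-\sigma/4,\qquad\ell(w)\ge s-\delta. \tag{3.8}$$
We use this twice, applying abundance to the test $(\ell+\beta\chi)/2$.

First take $\chi=k(z_0,\cdot)$, so that $\chi(z_0)=q(z_0)\ge b$. We obtain a copy $(w_v)$ of $Q'$ with $k(z_0,w_v)\ge b-\sigma/4$.

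Next let $\chi$ be the average of the tests $k(\cdot,w_v)$. By Step 1, we obtain a copy $(z_u)$ of $P$ on which $\chi\ge b-\sigma/2$ and each $k(\cdot,w_v)$ has oscillation at most $\sigma/4$.

Fix $u_0\in P$. By Lemma 2.6(i), the indices $v$ with $k(z_{u_0},w_v)\ge b-3\sigma/4$ have density at least $\sigma/28$, so they contain $Q$. For these $v$, we have $k(z_u,w_v)\ge b-\sigma$ for every $u\in P$. By (3.8), all the chosen points satisfy $\ell\ge s-\delta$. This proves the claim.

**Step 3.** Let $P(n,M,i)$ be the set $[M]^n$ with the colouring $|u\wedge v|+i\pmod 2$. We show by induction on $n$ that it is abundant for all $M$ and $i$. For $n=0$ it is a point.

The pattern $P(n+1,M,i)$ consists of $M$ disjoint parts isomorphic to $Q=P(n,M,1-i)$, with colour $i$ between different parts. By Lemma 2.6(ii) and the induction hypothesis, $Q'=P(n,M',1-i)$ satisfies the assumption of Step 2 when $M'$ is large. We can therefore add the parts one at a time.

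Since arbitrarily long chains exist, every $P(n,M,0)$ has a copy. □

**Lemma 3.6.** *If there are chains of every length, then $\theta(T)\ge(b-a)/2$.*

*Proof.* We must pass from the symmetric form $k$ to $[\cdot,\cdot]$. Fix $n\geq 4$ and a small $\sigma>0$, and take a family (3.7) with $M$ large.

For $0\le j<n$, a subset $i_1<\dots<i_{2n-j}$ of $[M]$ determines the two words
$$u=(i_1,\dots,i_n),\qquad v=(i_1,\dots,i_j,i_{n+1},\dots,i_{2n-j}).$$
Colour this subset by the values of $[z_u,z_v]$ and $[z_v,z_u]$, rounded to accuracy $\sigma$. By Ramsey's theorem, if $M$ is large enough, some subset of $[M]$ of size $2^{n+1}$ is homogeneous for all $n$ colourings.

Use its elements, in increasing order, to label the non-root nodes of the binary tree of depth $n$ in depth-first order. Associate with each leaf the word of labels along its path. This gives a family $(z_u)_{u\in\{0,1\}^n}$ that satisfies (3.7), and numbers $s_j,t_j$ such that
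$$|[z_u,z_v]-s_j|\le\sigma,\qquad|[z_v,z_u]-t_j|\le\sigma$$
whenever $u$ precedes $v$ lexicographically and $|u\wedge v|=j$.

For $u\in\{0,1\}^{n-2}$, let $\bar u$ be the complementary word, and put
$$z_u'=\tfrac12(z_{00u}+z_{10\bar u}).$$
Complementation preserves $|u\wedge v|$ and reverses the order. Thus, if $|u\wedge v|=j$, then $[z_u',z_v']$ is within $\sigma$ of
$$\tfrac14(s_0+t_0+s_{j+2}+t_{j+2}).$$
By (3.7), the number $(s_{j+2}+t_{j+2})/2$ is at most $a+2\sigma$ for even $j$ and at least $b-2\sigma$ for odd $j$. Hence $(z'_u)$ is an alternating tree of depth $n-2$ and gap $(b-a)/2-4\sigma$. □

*Proof of Theorem 3.1.* Propositions 3.3 and 3.2 give the first two inequalities.

Let $h>2\theta(T)$ and $\delta>0$. Put $a_i=-1-h+i\delta$ for $0\le i<I$, where $I\delta\ge2+h$. By Lemmas 3.6 and 3.4, there are differences $g_i$ of bounded convex functions, with values in $[0,1]$, that equal $0$ on $\{q\le a_i\}$ and $1$ on $\{q\ge a_i+h\}$. Then
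$$q-h\le a_0+\delta\sum_ig_i\le q+\delta.$$
After adding a constant, we obtain $d(T)\le(h+\delta)/2$. Thus $d(T)\le\theta(T)$. □

**Corollary 3.7.** *In the setting of Theorem 3.1, $T$ admits a uniform rate if $E$ or $F$ is superreflexive. If the identity of a reflexive space $X$ admits a uniform rate, then $X$ has nontrivial type.*

*Proof.* In an alternating tree with gap $\theta>0$, consider the words $u_i=0^{2i}10\dots0$ and $v_j=0^{2j+1}10\dots0$. The number $\langle Tx_{u_i},y_{v_j}\rangle$ is at most $c$ for $i\le j$ and at least $c+\theta$ for $i>j$. If $\theta(T)>0$, the unit balls of $E$ and $F$ therefore contain arbitrarily long sequences in which the convex hulls of complementary initial and final segments are a fixed distance apart. By James's criterion (see [17]), neither space is superreflexive.

If $X$ has trivial type, then it contains the spaces $\ell_1^m$ uniformly [17]. Take their basis vectors as the $x_u$, and obtain the $y_v$ from the Hahn–Banach theorem. This gives $\theta(I_X)>0$. □

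Explicit rates follow from martingale estimates. Given a filtration $\mathcal F_1\subset\dots\subset\mathcal F_{2n}$ on a finite probability space, with conditional expectations $\mathbb E_j$, put
$$\Delta_nf=\frac1n\sum_{j=1}^{2n}(-1)^j\mathbb E_jf.$$
For an operator $S$, let $\omega_n(S)$ be the supremum of $\mathbb E\|S\Delta_nf\|$ over all such filtrations and all $f$ with values in the unit ball.

**Proposition 3.8.** *In the setting of Theorem 3.1, $e_{2n}(T)\le2\omega_n(T)$.*

*Proof.* Write $\omega=\omega_n(T)$, and define
$$U_0=0,\qquad V_i=\operatorname{cav}(U_{i-1}-q),\qquad U_i=\operatorname{cav}(V_i+q).$$
Then $U_{i-1}-V_i\le q\le U_i-V_i$, so the $U_i$ increase. The value $U_n(z)$ is the supremum, over finite martingales $(x_j,y_j)$ in $Z$ with mean $z$, of
$$\mathbb E\sum_{j=1}^{2n}(-1)^{j+1}\langle Tx_j,y_j\rangle=-n\,\mathbb E\langle T\Delta_nx_{2n},y_{2n}\rangle.$$
Hence $0\le U_i\le n\omega$ for $i\le n$.

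Let $\bar U$ and $\bar V$ be the averages over $1\le i\le n$. Then $-\omega\le q-(\bar U-\bar V)\le0$. Apply Proposition 3.2 with $\psi=-\bar U$, $\varphi=-\bar V-\omega/2$ and $\varepsilon=\omega/2$. □

## 4. Examples

We first compare summation in one and in two variables. We then show that, for identity operators, neither implication of Corollary 3.7 can be reversed.

**Example 4.1.** *Let $\Sigma_d:\ell_1^d\to\ell_\infty^d$ be given by $(\Sigma_dx)_t=\sum_{i\le t}x_i$. Then, for every $d$,*
$$\omega_n(\Sigma_d)\le16/\sqrt n,\qquad e_{2n}(\Sigma_d)\le32/\sqrt n.$$

Martingale transforms of these operators were studied by Geiss [9] and Wenzel [25]. We need the first estimate for arbitrary finite filtrations, so we prove it, without claiming priority for it.

*Proof.* Split $f$ into its positive and negative parts. It suffices to show, for $f\ge0$ with $\|f\|_1\le1$ and for either sign, that
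$$\mathbb E\max_{0\le t\le d}\pm(\Sigma_d\Delta_nf)_t\le4/\sqrt n,$$
where the entry with $t=0$ is zero. Let $t$ be a random index at which the maximum is attained.

Let $\mu$ be the random probability measure that spreads mass $f_i$ uniformly on $[2i-1,2i]$ and the remaining mass uniformly on $[2d+1,2d+2]$. Let $\nu$ be uniform on $[2t,2t+1]$, and put $\lambda=(\mu+\nu)/2$. Denote the continuous distribution functions of $\mathbb E_j\mu$, $\mathbb E_j\nu$ and $\mathbb E_j\lambda$ by $F_j$, $G_j$ and $H_j$. Since $\int G_j\,dG_j=1/2$,
$$\mathbb E(\Sigma_d\mathbb E_jf)_t=\mathbb E\!\int F_j\,d\nu=2\,\mathbb E\!\int H_j\,d\nu-\tfrac12.$$
Put $h=\sum_j(-1)^jH_j$. As $\nu\le2\lambda$, the expected maximum is at most
$$\frac2n\Big(2\,\mathbb E\!\int h^2\,d\lambda\Big)^{1/2}.$$

For $i<j$, we have $\int(H_j-H_i)^2\,d(H_j-H_i)=0$. Therefore
$$D(i,j):=\mathbb E\!\int(H_j-H_i)^2d\lambda=\mathbb E\!\int(H_j-H_i)^2dH_j=\mathbb E\!\int(H_j-H_i)^2dH_i.$$
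Jensen's inequality, applied to the last expression, shows that $D(i,j)\in[0,1]$ is nondecreasing in $j$. An alternating sum of such a sequence has absolute value at most one. Since the signs $(-1)^j$ sum to zero,
$$\mathbb E\!\int h^2d\lambda=-\sum_i\sum_{j>i}(-1)^{i+j}D(i,j)\le2n.$$
This proves the first estimate, and Proposition 3.8 gives the second. □

**Example 4.2.** *Let $\Sigma_d^{(2)}:\ell_1([d]^2)\to\ell_\infty([d]^2)$ be given by $(\Sigma^{(2)}_dx)_{s,t}=\sum_{i\le s,\,j\le t}x_{ij}$. Then $\sup_de_N(\Sigma_d^{(2)})\ge1/4$ for every $N$.*

*Proof.* For $u\in\{0,1\}^n$, let $u^*$ be obtained by complementing the letters in places $1,3,5,\dots$. Let $\pi(u)$ be the pair of lexicographic ranks of $u$ and $u^*$. Distinct points $\pi(u)$ and $\pi(v)$ are comparable coordinatewise exactly when $|u\wedge v|$ is odd.

Take $d=2^{n+1}$. Let $x_u=y_u$ put mass $1/2$ at each of the points
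$$\pi(u)+(0,2^n),\qquad\pi(\bar u)+(2^n,0).$$
Points in different blocks are incomparable, and the order in the second block is reversed. Hence $\langle\Sigma^{(2)}_dx_u,y_v\rangle$ equals $1/4$ when $|u\wedge v|$ is odd and $0$ when it is even.

The proof of Proposition 3.3 uses a single tree, whose depth depends only on $N$ and $\delta$. The assertion follows. □

A related obstruction in the plane, for a different communication model, appears in [12].

To pass from operators to spaces, we use $\omega_n$ together with
$$\tau_n(S)=\sup_{\|x_i\|\le1}\mathbb E\Big\|\frac1n\sum_{i=1}^n\epsilon_iSx_i\Big\|,$$
where the $\epsilon_i$ are independent random signs. Both quantities are seminorms in $S$, bounded by $2\|S\|$. If $\tau_n(I_X)\to0$, then $X$ does not contain the spaces $\ell_1^m$ uniformly, so it has nontrivial type [17]. Below, $C$ denotes absolute constants.

We need a blocking principle. Let $\|S\|\le1$, and let $G$ be convex on the unit ball, with values in $[0,1]$. Suppose that every random vector $x$ in the unit ball satisfies, for every filtration,
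$$\mathbb E\|S\Delta_mx\|\le\alpha+\beta\big(\mathbb EG(x)-G(\mathbb Ex)\big)^{1/2}.$$
Then
$$\omega_n(S)\le\alpha+(\beta+2)\sqrt{m/n}\qquad(n\ge m). \tag{4.1}$$
To see this, split the filtration into blocks of length $2m$. Apply the hypothesis to $\mathbb E_{2mi}f$, conditionally on $\mathcal F_{2m(i-1)}$, where $\mathcal F_0$ is trivial. The expected increments of $G$ sum to at most one, so the Cauchy–Schwarz inequality bounds the complete blocks. The incomplete block contributes at most $2m/n$.

**Lemma 4.3.** *Let $S$ be the $\ell_2$-direct sum of operators $S_i$ of norm at most one. For $n\ge m$,*
$$\omega_n(S)\le\big(2\sup_i\omega_m(S_i)\big)^{1/2}+4\sqrt{m/n},\qquad\tau_n(S)\le2\sup_i\tau_n(S_i)^{1/4}.$$

*Proof.* Let $x=(x_i)$ be a random vector in the unit ball. Put $r_i=\|\mathbb Ex_i\|$, and let $\tilde x_i$ be the radial truncation of $x_i$ to the ball of radius $r_i$. Since $\mathbb E\|x_i\|\ge r_i$,
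$$\mathbb E\|x-\tilde x\|^2\le\sum_i\mathbb E(\|x_i\|-r_i)^2\le\mathbb E\|x\|^2-\|\mathbb Ex\|^2.$$
Also, $\mathbb E\|S_i\Delta_m\tilde x_i\|^2\le2r_i^2\omega_m(S_i)$. Apply (4.1) with $G=\|\cdot\|^2$ and $\beta=2$.

For the second estimate, take $x^1,\dots,x^n$ in the unit ball and put $r_i^2=n^{-1}\sum_l\|x_i^l\|^2$. Delete the components with $\|x_i^l\|>Rr_i$. This changes the $i$th component of any signed average by at most $r_i/R$. The image under $S_i$ of what remains has second moment at most $R^2r_i^2\tau_n(S_i)$. Hence $\tau_n(S)\le R^{-1}+R\sup_i\tau_n(S_i)^{1/2}$. Optimize over $R$. □

Let $W\ne\{0\}$ be a finite-dimensional normed space. On $W^d$, put
$$\|x\|_\infty=\max_i\|x_i\|,\qquad\|x\|_v=\|x_1\|+\sum_{i<d}\|x_{i+1}-x_i\|.$$
For $t>0$, put
$$\|x\|_{t,\cap}=\max\{t^{-1}\|x\|_v,\|x\|_\infty\},\qquad\|x\|_{t,+}=\inf_{x=x'+x''}\big(t^{-1}\|x'\|_v+\|x''\|_\infty\big).$$
Let $X_d(W)$ be $W^d$ with the real interpolation norm
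$$\|x\|=\Big(\sum_{j\in\mathbb Z}4^j\|x\|_{4^j,+}^2\Big)^{1/2}.$$
Since $\|\cdot\|_\infty\le\|\cdot\|_v$, we have
$$\|x\|_\infty\le\|x\|,\qquad\|(0,\dots,0,w,\dots,w)\|\le2\|w\|. \tag{4.2}$$
Part (ii) of the next lemma is a crude vector-valued form of the type estimates in [18].

**Lemma 4.4.** *There are absolute constants $C,\kappa>0$ such that, for all $d$, $n$ and $W$,*

(i) $\omega_n(I_{X_d(\mathbb R)})\le Cn^{-\kappa}$;

(ii) $\tau_n(I_{X_d(W)})\le C\tau_n(I_W)^{\kappa}$.

*Proof.* Let $I_t$ be the identity from $\|\cdot\|_{t,\cap}$ to $\|\cdot\|_{t,+}$. We first reduce both assertions to estimates for $I_t$ that are uniform in $t$.

Let $\mathcal X_\cap$ and $\mathcal X_+$ be the $\ell_2$-sums, over $j\in\mathbb Z$, of $W^d$ with the norms $2^j\|\cdot\|_{4^j,\cap}$ and $2^j\|\cdot\|_{4^j,+}$. The diagonal map embeds $X_d(W)$ isometrically in $\mathcal X_+$. By the equivalence theorem of real interpolation [2, Theorem 3.3.1], each $x$ in the unit ball of $X_d(W)$ is a sum $\sum_ju_j$ with $\|(u_j)\|_{\mathcal X_\cap}\le C$.

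Summation followed by the diagonal embedding equals $\sum_{l\in\mathbb Z}S_l$, where $S_l:\mathcal X_\cap\to\mathcal X_+$ shifts the index by $l$. The definitions give $\|S_l\|\le2^{-|l|}$ and $\|S_lu\|\le2^{|l|}\|S_0u\|$. For $\nu=\omega_n$ or $\nu=\tau_n$, lifting the vectors to $\mathcal X_\cap$ therefore gives
$$\nu(I_{X_d(W)})\le C\sum_l\min\{2^{1-|l|},2^{|l|}\nu(S_0)\}\le C\nu(S_0)^{1/2}.$$
Up to isometries, $S_0$ is the direct sum of the $I_{4^j}$. By Lemma 4.3 with $m=\lceil\sqrt n\rceil$, it suffices to prove power bounds for $\nu(I_t)$, uniformly in $t$. For $t<1$ we have $\nu(I_t)\le\nu(I_1)$, so we assume $t\ge1$.

(i) Fix $m$ and put $\delta=m^{-1/10}$. For an interval $I\subset[d]$, define
$$G_I(x)=\max_{\mathcal I}\sum_{I'\in\mathcal I}(\operatorname{osc}_{I'}x-\delta),$$
where $\mathcal I$ ranges over families of disjoint subintervals of $I$, including the empty family. The function $G=G_{[d]}$ is convex, and $0\le G(x)\le t$ when $\|x\|_{t,\cap}\le1$. For such $x$,
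$$x1_I=x'+x'',\qquad\|x'\|_v\le2+4G_I(x),\qquad\|x''\|_\infty\le2\delta, \tag{4.3}$$
with both terms supported in $I$. Indeed, start at the left end of $I$ with $x'=x$. Keep $x'$ constant until $x$ differs from it by more than $2\delta$, and then reset it to $x$. Each jump $s$ satisfies $s\le2(s-\delta)$, and the closed intervals between successive resets split into two disjoint families. The endpoints of $I$ contribute at most $2$.

Now let $x$ be random with $\|x\|_{t,\cap}\le1$, and put $\Gamma=(\mathbb EG(x)-G(\mathbb Ex))/t\in[0,1]$. Choose a family $\mathcal I$ that attains $G(\mathbb Ex)$ and has only positive terms. It has at most $t/\delta$ members, so it extends to a partition of $[d]$ into at most $3t/\delta$ intervals.

Call an interval of this partition *bad* if the variation of $x$ inside it exceeds $1/\delta$. There are at most $\delta t$ bad intervals. Remove the bad members of $\mathcal I$, and insert optimal families in all bad intervals. This gives
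$$G(x)\ge\sum_{I\in\mathcal I}(\operatorname{osc}_Ix-\delta)-2\delta t+\sum_{I\text{ bad}}G_I(x).$$
By Jensen's inequality, $\mathbb E\sum_{I\text{ bad}}G_I(x)\le t(\Gamma+2\delta)$. Let $x^b$ be the restriction of $x$ to the bad intervals. Then (4.3) yields
$$\mathbb E\|x^b\|_{t,+}\le12\delta+4\Gamma.$$

Put $h=\Delta_m(x-x^b)$. On every interval $I$ of the partition, $\|(x-x^b)1_I\|_v\le3/\delta$. The identity from $\|\cdot\|_v$ to $\|\cdot\|_\infty$ is isometrically $\Sigma_d$. Using Example 4.1, we obtain
$$\|h1_I\|_v\le\frac6\delta,\qquad\mathbb E\|h1_I\|_\infty\le\frac{48}{\delta\sqrt m}.$$
Measure $h$ by its variation on the intervals where $\|h1_I\|_\infty>\delta$, and by its supremum elsewhere. By Markov's inequality,
$$\mathbb E\|h\|_{t,+}\le\delta+\frac1t\cdot\frac{3t}\delta\cdot\frac6\delta\cdot\frac{48}{\delta^2\sqrt m}\le C\delta.$$
Altogether, $\mathbb E\|\Delta_mx\|_{t,+}\le C\delta+8\sqrt\Gamma$. Applying (4.1) to $G/t$, with $m=\lceil\sqrt n\rceil$, gives $\omega_n(I_t)\le Cn^{-1/20}$.

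(ii) Let $x^1,\dots,x^n$ satisfy $\|x^l\|_{t,\cap}\le1$. Put $h=n^{-1}\sum_l\epsilon_lx^l$ and $\delta=\tau_n(I_W)^{1/2}$. Partition $[d]$ greedily into at most $2t/\delta$ intervals, inside each of which the average variation of the $x^l$ is at most $\delta$.

Let $h'$ be the step function that agrees with $h$ at the left endpoints. Then $\|h-h'\|_\infty\le\delta$ and $\mathbb E\|h'\|_v\le(4t/\delta)\tau_n(I_W)$. Hence $\tau_n(I_t)\le5\tau_n(I_W)^{1/2}$. □

**Example 4.5.** *The space $X=\big(\bigoplus_dX_d(\mathbb R)\big)_{\ell_2}$ is reflexive and has no equivalent uniformly convex norm. Nevertheless, $e_N(I_X)=O(N^{-\kappa})$ for some $\kappa>0$.*

*Proof.* An $\ell_2$-sum of finite-dimensional spaces is reflexive. By (4.2), the vectors $\frac12 1_{[i,d]}$ and the coordinate functionals have norm at most one. The value of the $j$th functional on the $i$th vector is $1/2$ for $i\le j$ and $0$ for $i>j$. By James's criterion, $X$ is not superreflexive.

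Lemmas 4.4(i) and 4.3 show that $\omega_n(I_X)$ decays polynomially. Apply Proposition 3.8. □

**Example 4.6.** *The space $Y=\big(\bigoplus_dX_d(X_d(\mathbb R))\big)_{\ell_2}$ is reflexive and has nontrivial type. Nevertheless, $e_N(I_Y)\ge1/16$ for every $N$.*

*Proof.* Since $\tau_n(I_{\mathbb R})\le n^{-1/2}$, two applications of Lemma 4.4(ii) and one of Lemma 4.3 give $\tau_n(I_Y)\to0$.

By (4.2), $\Sigma_d^{(2)}$ has norm at most $4$ as a map into $X_d(X_d(\mathbb R))$. The coordinate functionals of this space have norm at most one. With $x_u$ and $y_u$ from Example 4.2, the pairs $(\frac14\Sigma_d^{(2)}x_u,y_u)$ therefore form alternating trees for $I_Y$, of every depth and with gap $1/16$. Apply Proposition 3.3. □
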